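# The double inertial subgradient extragradient algorithm for non-monotone piecewise affine variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Chandok showed that their double inertial subgradient extragradient method converges weakly on a non-monotone variational inequality when, among other hypotheses, a Minty solution exists and the solution set is finite. We ask whether finiteness is needed for polyhedral data. For a piecewise affine operator on a polyhedron in a real Hilbert space, we prove that one Minty solution suffices for weak convergence of the whole sequence. In finite dimensions the trajectory has finite length, and convergence is linear whenever the limit is an isolated solution. The finite-dimensional results also hold for Korpelevich's method, and for averaged iterations of any piecewise affine map that does not increase the distance to one point. Three examples mark the limits of these results. The iterates can diverge for a quadratic operator on a box, and for a linear operator on a semialgebraic convex set. For piecewise affine data, the error can decay more slowly than any prescribed power of $n$.

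**Keywords:** Variational inequality, Minty condition, Piecewise affine operator, Finite length, Weak and linear convergence.

**2020 Mathematics Subject Classification:** 47J20, 65K15, 47J25, 90C33.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be continuous. The variational inequality asks for $x\in C$ with
$$\langle Fx,y-x\rangle\ge0\quad\text{for all }y\in C.$$
We write $VI(C,F)$ for its solution set. The set of dual, or Minty, solutions is
$$S_F=\{p\in C:\langle Fy,y-p\rangle\ge 0\text{ for all }y\in C\}.$$
One always has $S_F\subset VI(C,F)$. The two sets coincide for pseudo-monotone $F$, but not in general.

The extragradient method is due to Korpelevich [2]. Censor et al. [3] replaced its second projection by a projection onto a half-space, and Dong et al. [5] combined this with the projection and contraction step length of He [4]. Yao et al. [6] introduced two inertial steps into the subgradient extragradient method. Singh and Chandok [1] brought these ideas together with a self-adaptive step size.

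The analysis of such methods controls the distance to points of $S_F$, whereas cluster points are only known to lie in $VI(C,F)$. Convergence of the whole sequence therefore needs a further ingredient. Following Liu and Yang [7], Singh and Chandok [1, Theorem 4.1] assume that $VI(C,F)$ is finite, together with two weak continuity conditions. Pethick et al. [9, Theorem 3.1] and Evens et al. [10, Theorem 2.4] assume that every solution is a (weak) Minty solution. Ye and He [8] change the method, and project onto the intersection of all previously generated half-spaces.

Polyhedral data have mainly been used to obtain rates. Robinson [12] proved that polyhedral multifunctions satisfy an error bound, and Tseng [11] used error bounds to prove linear convergence for monotone affine problems. Related linear rates appear in [10], and in Lins [13] for nonexpansive piecewise affine maps. We know of no earlier result that derives convergence of these methods from polyhedrality and a single Minty point.

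## 2. Motivation

Two of the three applications in [1], network equilibrium and image restoration, have an affine operator and a polyhedral feasible set. Both are monotone. If monotonicity is dropped in this class, the hypotheses above fail easily. For example, take
$$C=\mathbb R^2_+,\qquad F(x_1,x_2)=(x_2,x_1).$$
Then $VI(C,F)$ is the union of the two half-axes, while $S_F=\{0\}$. The solution set is infinite and non-convex, and only one of its points is a Minty solution.

This leads to our question: *does the algorithm of [1] converge on every polyhedral problem that has a Minty solution?* It does, for the following reason. Near a solution, the graph of a polyhedral problem is invariant under dilations. The Minty inequality at a dilated point then gives an almost-Minty inequality at that solution. Our results are as follows.

1. In Hilbert space, the iterates converge weakly with no condition on the solution set beyond $S_F\neq\emptyset$ (Theorem 4.1).
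2. In finite dimensions, the trajectory has finite length (Theorem 4.2).
3. At an isolated limit the rate is linear (Theorem 4.3). So, for finite-dimensional polyhedral data, the finiteness hypothesis of [1] already gives linear convergence. The linear rate in [1, Theorem 4.4] requires strong pseudo-monotonicity and a simplified method.
4. The same argument applies to general piecewise affine iterations (Theorem 4.4).
5. Convergence can fail if either $F$ or $C$ is curved, even when an error bound holds. For polyhedral data, no power rate holds in general.

Section 3 collects polyhedral facts. Section 4 proves the convergence theorems, and Section 5 contains the counterexamples.

## 3. Preliminaries

**Definition 3.1.** A *polyhedron* is a finite intersection of closed half-spaces. A continuous map $F:H\to H$ is *piecewise affine* if $H$ is covered by finitely many polyhedra, on each of which $F$ agrees with a continuous affine map. A sequence has *finite length* if $\sum\|x_{n+1}-x_n\|<\infty$.

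Piecewise affine maps are Lipschitz and are closed under composition. In finite dimensions, the projection $P_C$ onto a polyhedron is piecewise affine [15, Chapter 4]. We put $\operatorname{dist}(x,\emptyset)=\infty$.

Let $N_C$ be the normal cone, and set
$$G=\{(y,a):y\in C,\ a\in Fy+N_C(y)\}.$$
Then $VI(C,F)=\{v:(v,0)\in G\}$, and every $p\in S_F$ satisfies
$$\langle a,y-p\rangle\ge0\qquad\text{for all }(y,a)\in G.\tag{3.1}$$

**Lemma 3.1** (Hoffman [14]). *Let $P$ be a polyhedron and $\ell$ an affine map, both in finite dimensions. There is $K$ such that*
$$\min\{1,\operatorname{dist}(x,P\cap\ell^{-1}(0))\}\le K\|\ell(x)\|\qquad(x\in P).$$

When the intersection is empty, this follows because $\ell(P)$ is closed. The next lemma is a Hilbert space form of an observation of Robinson [12].

**Lemma 3.2.** *Let $C$ be a polyhedron and $F$ piecewise affine. There are a bounded linear operator $M$, a finite-dimensional subspace $H_0$ with orthogonal projector $\Pi$, and a finite union of polyhedra $G_0\subset H_0\times H_0$ such that*
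$$(y,a)\in G\iff(\Pi y,\,a-My)\in G_0 .$$
*In particular, $G$ is a finite union of polyhedra if $\dim H<\infty$.*

*Proof.* Let $H_1$ be spanned by the normals of the half-spaces defining $C$ and the pieces of $F$. For $k\perp H_1$, each piece is invariant under translation by $k$. The continuous map $x\mapsto F(x+k)-Fx$ thus takes finitely many values, so it is constant. It equals $Mk$, where $M$ is the linear part of $F$ on one fixed nonempty piece.

Hence $\Phi=F-M$ depends only on the component in $H_1$, and its range spans a finite-dimensional space. Let $H_0$ be spanned by $H_1$ and this range, and put
$$G_0=\{(y,b):y\in C\cap H_0,\ b\in\Phi y+N_C(y)\}.$$
The cone $N_C(y)$ is generated by the normals of the active constraints, so the equivalence holds. Fixing a piece of $F$ and a set of active constraints gives an affine image of a polyhedron, and $G_0$ is the union of these sets. ∎

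## 4. Main Results

We work with the following assumptions.

- **(H1)** $F$ is $L$-Lipschitz on $H$, and $S_F\ne\emptyset$. We fix $p\in S_F$.
- **(H2)** $C$ is a polyhedron and $F$ is piecewise affine.
- **(H3)** $\lambda_1>0$, $\mu\in(0,1)$, $0<\sigma<2\beta$ and $\beta\mu<1$. Also $\delta_n,\chi_n\ge1$, $\zeta_n\ge0$, $\delta_n\to1$ and $\sum(\chi_n-1+\zeta_n)<\infty$.
- **(H4)** The sequences $\alpha_n\in(0,1]$ and $\nu_n,\xi_n\ge0$ converge to $\alpha>0$, $\nu$ and $\xi$. The numbers $m_n=(1-\alpha_n)\xi_n+\alpha_n\nu_n$ satisfy $\sup m_n<1$. With $m=\lim m_n$, $\theta=\frac m{1-m}$ and $\rho=\frac{\alpha}{1-m}$, we have
$$\rho\,(1+2|\theta-\nu|)\le1 .$$

---

**Algorithm 4.1** (the method of [1])

**Initialization.** Choose $x_0,x_1\in H$.

**Step 1.** Compute
$$w_n=x_n+\nu_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\beta\lambda_nFw_n),$$
$$\lambda_{n+1}=\min\Big\{\frac{\mu\delta_n\|w_n-y_n\|}{\|Fw_n-Fy_n\|},\ \chi_n\lambda_n+\zeta_n\Big\}.$$
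The fraction is read as $+\infty$ if its denominator vanishes.

**Step 2.** Put $\eta_n=w_n-y_n-\beta\lambda_n(Fw_n-Fy_n)$ and $d_n=\langle w_n-y_n,\eta_n\rangle/\|\eta_n\|^2$, with $d_n=1$ if $\eta_n=0$. Compute
$$u_n=P_{T_n}(w_n-\sigma\lambda_nd_nFy_n),\qquad T_n=\{x:\langle w_n-\beta\lambda_nFw_n-y_n,x-y_n\rangle\le0\}.$$

**Step 3.** Set $x_{n+1}=(1-\alpha_n)\big(x_n+\xi_n(x_n-x_{n-1})\big)+\alpha_nu_n$ and return to Step 1.

---

**Remark 4.1.**

(i) We omit the stopping test of [1], which can only trigger when $y_n$ is a solution.

(ii) We have $\min\{\lambda_1,\mu/L\}\le\lambda_n\le\bar\lambda:=(\lambda_1+\sum\zeta_j)\prod\chi_j$. The increases of $\lambda_n$ are summable, so $\lambda_n$ converges to a positive limit.

(iii) Assumption (H4) covers all parameters allowed by (A4)–(A6) of [1]. Those sequences are nondecreasing, and their limits satisfy $\nu\le1$, $\xi<1$ and $2\alpha<(1-\alpha)(1-\xi)^2$. Thus $1-m_n\ge(1-\alpha)(1-\xi)$. For $k=1-m$ we obtain $k>2\alpha$ and $k^2>2\alpha(1-\alpha)$, and in particular $\rho<\frac12$. There are three cases.

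- If $\theta\ge\nu$, the expression in (H4) is at most $\alpha(2-k)/k^2<1$.
- If $\frac12<\theta<\nu$, it is at most $2\rho<1$.
- If $\theta<\nu$ and $\theta\le\frac12$, then $\rho\nu\le\theta$ bounds it by $\rho(1-2\theta)+2\theta\le1$.

We first prove an energy inequality that holds at *every* reference point. The projection estimate in its proof follows [5], and the sums $\theta_n$ are those of Attouch and Cabot [16]. See [17] for related inertial estimates at fixed points. Write $\Delta_n=x_n-x_{n-1}$ and
$$\theta_n=\sum_{j\ge n}m_n\cdots m_j,\qquad z_n=x_n+\theta_n\Delta_n .$$

**Lemma 4.1.** *Let $F$ be $L$-Lipschitz and assume (H3) and (H4). There are $n_0$, constants $c\in(0,1)$, $K\ge1$, $c_*>0$, vectors $a_n$ and numbers $t_n\in[c,K]$ with the following properties. Put*
$$\omega_n=c_*\|\Delta_n\|,\quad R_n(v)=(\|z_n-v\|^2+\omega_n^2)^{1/2},\quad e_n=\|z_n-y_n\|+\|a_n\|+\omega_n .$$
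*Then, for $n\ge n_0$:*

1. *$(y_n,a_n)\in G$ and $z_{n+1}=z_n-t_na_n$;*
2. *$R_{n+1}(v)^2\le R_n(v)^2-2t_n\langle a_n,y_n-v\rangle-ce_n^2$ for all $v\in H$;*
3. *$e_n\le K(R_n(v)+\|a\|)$ for all $(v,a)\in G$.*

*If $\alpha_n,\nu_n,\xi_n$ are constant and $L\le\min\{\mu/\lambda_1,1/(2\beta\bar\lambda)\}$, one can take $n_0=1$ and constants that depend only on the parameters of the algorithm.*

*Proof.* We drop the index $n$ where possible. Put $\tau=\beta\lambda_n$, $\gamma=\sigma/\beta\in(0,2)$, $r=w-y$ and $g=w-u$. Fix $\kappa\in(\beta\mu,1)$. For large $n$, the step-size rule gives $\tau\|Fw-Fy\|\le\kappa\|r\|$. Hence $\frac{1-\kappa}{(1+\kappa)^2}\le d\le\frac1{1-\kappa}$, and $h=d\eta$ satisfies
$$\langle h,r\rangle=\|h\|^2,\qquad\|h\|\ge\tfrac{1-\kappa}{1+\kappa}\|r\|.$$

The vector $b=w-\tau Fw-y$ lies in $N_C(y)$, and $\eta=b+\tau Fy$. The projection onto $T_n$ gives $g=\gamma d\tau Fy+kb$, where $k\ge0$, $\langle b,u-y\rangle\le0$ and $k\langle b,u-y\rangle=0$. Thus $a_n=g/(\gamma d\tau)$ belongs to $Fy+N_C(y)$. Moreover,
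$$\langle g-\gamma h,r-g\rangle=(k-\gamma d)\langle b,u-y\rangle\ge0 .$$
Expanding, we obtain a constant $c_1>0$ with
$$2\langle g,r\rangle-\|g\|^2\ge\|g-\gamma h\|^2+\gamma(2-\gamma)\|h\|^2\ge c_1\|r\|^2.\tag{4.1}$$
In particular, $\|g\|\le2\|r\|$.

Step 3 reads $\Delta_{n+1}=m_n\Delta_n-\alpha_ng$. Since $\theta_n=m_n(1+\theta_{n+1})$ and $\theta_n\to\theta$, we get
$$z_{n+1}=z_n-\rho_ng,\qquad \rho_n=\alpha_n(1+\theta_{n+1})\to\rho .$$
This proves (1) with $t_n=\rho_n\gamma d\tau$. Also $z-y=r+(\theta_n-\nu_n)\Delta$, so $e_n=O(\|r\|+\|\Delta\|)$ and
$$\|z_{n+1}-v\|^2=\|z-v\|^2-2t_n\langle a_n,y-v\rangle-\rho_nQ,$$
where $Q=2\langle g,r\rangle+2(\theta_n-\nu_n)\langle g,\Delta\rangle-\rho_n\|g\|^2$.

Let $B=\|\Delta_n\|^2-\|\Delta_{n+1}\|^2$, and let $o$ denote terms of size $o(1)(\|r\|^2+\|\Delta\|^2)$. Convexity of the squared norm gives
$$B\ge(1-m)\|\Delta\|^2-\alpha\rho\|g\|^2+o.\tag{4.2}$$
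Therefore
$$2|\langle g,\Delta\rangle|\le\rho\|g\|^2+\rho^{-1}\|\Delta\|^2\le2\rho\|g\|^2+B/\alpha+o .$$
By (4.1) and (H4), $Q\ge c_1\|r\|^2-|\theta-\nu|B/\alpha+o$. Choose $c_*^2=\rho|\theta-\nu|/\alpha+c_1/(8\alpha)$. Using (4.2) and $\|g\|\le2\|r\|$, we find
$$\rho_nQ+c_*^2B\ge\frac{\rho c_1}2\|r\|^2+\frac{c_1(1-m)}{8\alpha}\|\Delta\|^2+o .$$
This proves (2).

If $(v,a)\in G$, then $v=P_C(v-\tau Fv+\tau a)$. Hence $\|r\|\le(2+\tau L)\|w-v\|+\tau\|a\|$. Since $\|w-v\|+\|\Delta\|=O(R_n(v))$, statement (3) follows.

In the last situation of the lemma, $\lambda_1\le\lambda_n\le\bar\lambda$, the value $\kappa=\frac12$ works for every $n$, and all terms $o$ vanish. ∎

Under (H1), take $v=p$ in (2) and use (3.1). Then $R_n(p)$ is nonincreasing and $e_n\to0$. So the sequences $x_n,y_n,z_n$ are bounded and have the same weak cluster points.

We now prove weak convergence.

**Theorem 4.1.** *Under (H1)–(H4), the sequence $\{x_n\}$ converges weakly to a point of $VI(C,F)$.*

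*Proof.* Let $W$ be the set of weak cluster points of $\{y_n\}$, and use the notation of Lemma 3.2.

If $y_{n_j}\rightharpoonup v$, then $(\Pi y_{n_j},a_{n_j}-My_{n_j})\in G_0$ converges weakly to $(\Pi v,-Mv)$. It lies in a finite-dimensional space, so it converges strongly. Since $G_0$ is closed, $v\in VI(C,F)$ and $Mv\in H_0$.

Next we show that $W$ is compact. Let $H_2=\ker M\cap H_0^\perp$. If $(y,a)\in G$ and $k\in H_2$, then $(y+tk,a)\in G$ for all real $t$. So (3.1) forces $a\perp H_2$. By Lemma 4.1(1), $W-W\subset H_2^\perp$. The linear map $x\mapsto(\Pi x,Mx)$ is injective on $H_2^\perp$ and sends $W-W$ into $H_0\times H_0$. Thus $W$ lies in a finite-dimensional affine space. It is bounded, and it is closed because the weak topology is metrizable on bounded separable sets. We may therefore choose $v\in W$ farthest from $p$.

Put $q_0=(\Pi v,-Mv)$. Every $q\in G_0$ close enough to $q_0$ satisfies $2q-q_0\in G_0$, because $G_0$ is a finite union of polyhedra. We have $a_n\to0$ and $a_n-My_n=\Pi a_n-\Pi My_n$. Hence there is a weakly open neighbourhood $U$ of $v$ such that, for large $n$,
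$$y_n\in U\ \Longrightarrow\ (2y_n-v,2a_n)\in G .$$
For such $n$, (3.1) gives $\langle a_n,y_n-v\rangle+\langle a_n,y_n-p\rangle\ge0$. By Lemma 4.1(2), $R_n(v)^2+R_n(p)^2$ does not increase at step $n$. Equivalently,
$$\langle z_n-p,v-p\rangle-R_n(p)^2\quad\text{does not decrease at step }n.\tag{4.3}$$

Suppose that $y_n$ does not converge weakly to $v$. After shrinking $U$, the sequence leaves $U$ infinitely often. Take $y_{n_j}\in U$ with $y_{n_j}\rightharpoonup v$, and let $l_j>n_j$ be the next index with $y_{l_j}\notin U$. Along a subsequence, $y_{l_j}\rightharpoonup v'\in W\setminus U$. Since $R_n(p)$ converges, (4.3) gives $\langle v'-v,v-p\rangle\ge0$. Then
$$\|v'-p\|^2\ge\|v-p\|^2+\|v'-v\|^2>\|v-p\|^2,$$
contrary to the choice of $v$. ∎

To control the length of the trajectory, we dilate around several solutions, at separated scales. This produces a Lyapunov function whose decrease is *linear* in the residual. For $X=(z,\omega)\in H\times\mathbb R$, write $R(X,v)=(\|z-v\|^2+\omega^2)^{1/2}$.

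**Lemma 4.2.** *Let $\dim H<\infty$, and let $G\subset H\times H$ be any finite union of polyhedra. Put $Z=\{v:(v,0)\in G\}$, and suppose that some $p\in Z$ satisfies (3.1). Given $c>0$ and $K\ge1$, there is a locally Lipschitz function $V:H\times\mathbb R\to[0,\infty)$ with the following property.*

*Suppose that $X=(z,\omega)$, $X'$, $(y,a)\in G$, $t>0$ and $e=\|z-y\|+\|a\|+|\omega|$ satisfy, for all $v\in Z$,*
$$e\le KR(X,v),\qquad R(X',v)^2\le R(X,v)^2-2t\langle a,y-v\rangle-ce^2.\tag{4.4}$$
*Then $V(X')\le V(X)-e$.*

*Proof.* **Step 1: dilations.** Write $\hat v=(v,0)\in H\times H$. Choose 1-Lipschitz affine functions $\ell_1,\dots,\ell_N$ such that each polyhedron of $G$ is defined by some of the inequalities $\ell_i\ge0$. For $-1\le k\le N$, let $Z_k$ consist of those $v\in Z$ for which at most $k$ of the numbers $\ell_i(\hat v)$ are nonzero. These sets are closed, $Z_{-1}=\emptyset$ and $Z_N=Z$.

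We claim that there is $c_0\in(0,1]$ such that, for $v\in Z_k$, $q\in G$ and $T\ge1$,
$$T\|q-\hat v\|<c_0\min\{1,\operatorname{dist}(v,Z_{k-1})\}\ \Longrightarrow\ \hat v+T(q-\hat v)\in G.\tag{4.5}$$

Let $P$ be the polyhedron of those $x$ for which each $\ell_j(\hat x)$ is zero or has the sign of $\ell_j(\hat v)$. Then $v\in P\subset Z$. If $\ell_i(\hat v)\neq0$, every $x\in P$ with $\ell_i(\hat x)=0$ lies in $Z_{k-1}$. There are finitely many pairs $(P,i)$, so Lemma 3.1 gives a uniform $c_0$ with
$$|\ell_i(\hat v)|\ge c_0\min\{1,\operatorname{dist}(v,Z_{k-1})\}\quad\text{whenever }\ell_i(\hat v)\ne0 .$$
Under the hypothesis of (4.5), such an $\ell_i$ has the same sign at $q$ and at the dilated point. If $\ell_i(\hat v)=0$, its value is multiplied by $T$. All signs are thus preserved, which proves (4.5).

Lemma 3.1, applied to $\ell(y,a)=a$ on each polyhedron of $G$, also gives $K_0\ge1$ with
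$$\min\{1,\operatorname{dist}(y,Z)\}\le K_0\|a\|\qquad((y,a)\in G).\tag{4.6}$$

**Step 2: truncated distances.** Set $\varepsilon=c_0/(5(K+2))$ and
$$D_k(X)=\inf_{v\in Z_k}R(X,v),\qquad E_{-1}=1,\qquad E_k=\min\{D_k,\varepsilon E_{k-1}\}\quad(0\le k\le N).$$
Each $E_k$ is 1-Lipschitz, with $0\le E_k\le\min\{1,D_k\}$.

Consider data satisfying (4.4). If $e=0$, then $X'=X$. So assume $e>0$, which makes every $D_k(X)$ positive. Functions without an argument are evaluated at $X$. Put
$$J_k=E_k(X)-E_k(X'),\qquad J_*=R(X,p)^2-R(X',p)^2 .$$
By (4.4) and (3.1), $J_*\ge2t\langle a,y-p\rangle+ce^2\ge0$.

Call $k\geq 0$ *active* if $D_k<\varepsilon E_{k-1}$. For active $k$, choose $v_k\in Z_k$ attaining $D_k$, and put
$$\psi_k=\frac{t\langle a,y-v_k\rangle}{D_k},\qquad f_k=\frac{ce^2}{2D_k}.$$
For inactive $k$, put $f_k=0$. We have $E_k(X')\le R(X',v_k)$ in the active case, and $\sqrt{D^2-u}\le D-u/(2D)$. Hence
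$$J_k\ge\psi_k+f_k\quad(k\text{ active}),\qquad J_k\ge\varepsilon J_{k-1}\quad(k\text{ inactive}).\tag{4.7}$$

**Step 3: a chain of dilations.** Fix an active $k$, and list the active indices up to $k$ as $k_1<\dots<k_l=k$. Write $D^i,v^i,\psi^i$ for the objects with index $k_i$, and put $k_0=-1$, $D^0=1$. Let
$$B^i=E_{k_i-1}=\varepsilon^{k_i-k_{i-1}-1}D^{i-1},\qquad T_i=2\varepsilon B^i/D^i>2 .$$
Since $D_{k_i-1}\ge B^i$ and $D^i<\varepsilon B^i$, we have
$$\min\{1,\operatorname{dist}(v^i,Z_{k_i-1})\}\ge B^i/2 .$$

Starting from $q^l=(y,a)$, define $q^{i-1}=\hat v^i+T_i(q^i-\hat v^i)$. We show by downward induction that $q^i\in G$ and $\|q^i-q^l\|\le D^i$. By (4.4), $\|q^l-\hat v^i\|\le e+D^i\le(K+1)D^i$. The induction hypothesis then gives
$$T_i\|q^i-\hat v^i\|\le2\varepsilon(K+2)B^i=\tfrac25c_0B^i .$$
So $q^{i-1}\in G$ by (4.5). Moreover,
$$\|q^{i-1}-q^l\|\le\tfrac25B^i+(K+1)\varepsilon B^i\le D^{i-1},$$
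which completes the induction.

The second component of each $q^i$ is a positive multiple of $a$. Let $y^i$ be its first component, and put $s_i=t\langle a,y^i-y\rangle/D^i$. From
$$y^{i-1}-y=(T_i-1)(y-v^i)+T_i(y^i-y)$$
we obtain
$$s_l=0,\qquad s_{i-1}=2\varepsilon^{k_i-k_{i-1}}\big((1-T_i^{-1})\psi^i+s_i\big).$$
Inequality (3.1) at $q^0$ says that $t\langle a,y-p\rangle+s_0\ge0$. Hence
$$0\le t\langle a,y-p\rangle+\sum_{i=1}^lb_i\psi^i,\qquad b_i=2^i\varepsilon^{k_i+1}(1-T_i^{-1})\in[\varepsilon^{N+1},1].\tag{4.8}$$

**Step 4: combining the scales.** Put $S_k=J_*+\sum_{j=0}^k(|J_j|+f_j)$, with $S_{-1}=J_*$, and let $K_1=\varepsilon^{-N-1}$. For every $k\ge0$,
$$J_k-f_k\ge-K_1S_{k-1}.$$
For active $k$ this follows from (4.7) and (4.8). For inactive $k$ it follows from (4.7) alone.

Consequently $f_k\le J_k+K_1S_{k-1}$ and $|J_k|\le J_k+2K_1S_{k-1}$. With $K_2=1+3K_1$, this gives $S_k\le K_2S_{k-1}+2J_k$. Iterating,
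$$S_N\le V_0(X)-V_0(X'),\qquad V_0=K_2^{N+1}R(\cdot,p)^2+2\sum_{k=0}^NK_2^{N-k}E_k .$$

By (4.6), $E_N\le\min\{1,D_N\}\le K_0e$. If $k$ is the largest active index, then $E_N=\varepsilon^{N-k}D_k$, and so $f_k\ge c\varepsilon^Ne/(2K_0)$. If no index is active, then $E_N=\varepsilon^{N+1}$, and so $J_*\ge ce^2\ge c\varepsilon^{N+1}e/K_0$. In both cases $S_N\ge c\varepsilon^{N+1}e/(2K_0)$. The function $V=2K_0V_0/(c\varepsilon^{N+1})$ has the required property. ∎

**Theorem 4.2.** *Assume (H1)–(H4) and $\dim H<\infty$. Then $\{x_n\}$ has finite length and converges to some $x^*\in VI(C,F)$. There is $K'$ such that, for all large $n$,*
$$\sum_{j\ge n}\big(\|x_{j+1}-x_j\|+\|w_j-y_j\|\big)\le K'\big(\|x_n-x^*\|+\|x_{n-1}-x^*\|\big).$$

*Proof.* By Lemmas 3.2 and 4.1, Lemma 4.2 applies to $X_n=(z_n,\omega_n)$. Thus $e_n\le V(X_n)-V(X_{n+1})$, and $\sum e_n<\infty$. Both $\|\Delta_n\|$ and $\|w_n-y_n\|$ are $O(e_n)$, so $x_n$ converges to some $x^*$. Then $(y_n,a_n)\to(x^*,0)$, which lies in the closed set $G$. Since $V$ is locally Lipschitz,
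$$\sum_{j\ge n}e_j\le V(X_n)-V(x^*,0)\le K''R_n(x^*).\tag{4.9}$$
The stated estimate follows from the definition of $R_n$. ∎

Next we obtain the linear rate. The limit need not be a Minty solution.

**Theorem 4.3.** *In Theorem 4.2, suppose that $x^*$ is an isolated point of $VI(C,F)$. Then $\|x_n-x^*\|=O(q^n)$ for some $q<1$.*

*Proof.* For large $n$, the solution nearest to $y_n$ is $x^*$. By (4.6), $R_n(x^*)\le K_0e_n$. Writing $\Sigma_n=\sum_{j\ge n}e_j$, we get from (4.9) that
$$\Sigma_n\le K''K_0(\Sigma_n-\Sigma_{n+1}).$$
So $\Sigma_n$ decays geometrically, and $\|x_n-x^*\|\le\Sigma_{n+1}/c_*$. ∎

Lemma 4.2 is not tied to Algorithm 4.1.

**Theorem 4.4.** *Let $\dim H<\infty$, and let $U:H\to H$ be piecewise affine. Suppose that, for one point $p$ and some $c'>0$,*
$$\|Ux-p\|^2\le\|x-p\|^2-c'\|Ux-x\|^2\qquad(x\in H).\tag{4.10}$$
*Then every sequence $x_{n+1}=Ux_n$ has finite length and converges to a fixed point of $U$. The rate is linear if that fixed point is isolated. This applies to:*

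1. *$U=(1-\alpha)I+\alpha T$, where $0<\alpha<1$, $T$ is piecewise affine and $\|Tx-p\|\le\|x-p\|$ for all $x$;*
2. *Korpelevich's map $Ux=P_C(x-\tau FP_C(x-\tau Fx))$, under (H1) and (H2), with $0<\tau<1/L$. Its fixed point set is $VI(C,F)$.*

*Proof.* Put $a(x)=x-Ux$ and $y(x)=x-\frac{1+c'}2a(x)$. The set $G=\{(y(x),a(x)):x\in H\}$ is a finite union of polyhedra, and $Z=\operatorname{Fix}U$ contains $p$. For every $v$,
$$\|Ux-v\|^2=\|x-v\|^2-2\langle a(x),y(x)-v\rangle-c'\|a(x)\|^2 .$$
Thus (4.10) is exactly (3.1). Since $U$ is Lipschitz, (4.4) holds with $X=(x,0)$, $X'=(Ux,0)$, $t=1$ and $e=\frac{3+c'}2\|a(x)\|$. The proofs of Theorems 4.2 and 4.3 now apply.

In case (1), inequality (4.10) holds with $c'=(1-\alpha)/\alpha$. In case (2), put $y=P_C(x-\tau Fx)$ and $u=Ux$. The projection inequalities and $\langle Fy,y-p\rangle\ge0$ give
$$\|u-p\|^2\le\|x-p\|^2-\|x-y\|^2-\|y-u\|^2+2\tau\langle Fx-Fy,u-y\rangle .$$
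So (4.10) holds with $c'=(1-\tau L)/2$. Finally, $\|u-y\|\le\tau L\|x-y\|$ shows that $u=x$ if and only if $y=x$. ∎

## 5. Illustrations

In this section $\alpha_n,\nu_n,\xi_n$ are any constants satisfying (H4), and the other parameters are any that satisfy (H3). We take $x_0=x_1$ and $F=\varepsilon F_0$, with $F_0$ Lipschitz and $\varepsilon>0$ small. Lemma 4.1 then holds from $n=1$, with constants independent of $\varepsilon$ and $x_1$.

The first two examples are spirals, in the spirit of the non-convergent gradient trajectories in [18]. One lemma handles both. The notation $A\asymp B$ means that $A$ lies between two fixed positive multiples of $B$.

**Lemma 5.1.** *Let $\dim H<\infty$, let $\mathcal M\subset C$ be a smooth submanifold, and let $f(x)$ be the component of $F_0x$ tangent to $\mathcal M$. Let $s,\varrho:\mathcal M\to\mathbb R$ and $\varphi:\mathcal M\to\mathbb R/2\pi\mathbb Z$ be smooth. Suppose that $\Gamma=\{s=0,\varrho=1\}$ is compact, and that points of $\mathcal M$ approach $\Gamma$ as $|s|+|\varrho-1|\to0$. Assume, near $\Gamma$:*

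- *(a) $f(x)\in F_0x+N_C(x)$ for $x\in\mathcal M$;*
- *(b) if $a\in F_0y+N_C(y)$ is small enough, then $y\in\mathcal M$ and the tangential component of $a$ is $f(y)$;*
- *(c) $\|f\|=O(|s|)$, $d\varphi(f)=s$, $d\varrho(f)=O(s^2)$ and $ds(f)\asymp s^2$.*

*If $\varepsilon$ is small enough and $x_1\in\mathcal M$ has $\varrho=1$ and sufficiently small $s>0$, then $\{x_n\}$ does not converge.*

*Proof.* Let $\pi$ be the nearest-point projection onto $\mathcal M$, which is smooth near $\Gamma$. Let $s_n,\varrho_n,\varphi_n$ be the values at $\pi z_n$, and put $D_n=R_n(\pi z_n)$. We prove by induction that
$$0<s_n\le s_1,\qquad|\varrho_n-1|\le K_2(s_1-s_n),\qquad D_n\le K_1\varepsilon s_n.\tag{5.1}$$
The constants $K_1,K_2$ are fixed first. Then $\varepsilon$ is chosen with $(K_1+1)^2\varepsilon$ small, and finally $s_1$ is chosen small. Implied constants do not depend on these choices. The case $n=1$ is clear.

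Assume (5.1) at $n$. By (a) and Lemma 4.1(3), $e_n=O((K_1+1)\varepsilon s_n)$. So $y_n$ is near $\Gamma$ and $a_n/\varepsilon$ is small. By (b), $y_n\in\mathcal M$ and the tangential component of $a_n$ is $\varepsilon f(y_n)$. Also $\|y_n-\pi z_n\|\le2e_n$, which gives $s_n/2\le s(y_n)\le2s_n$.

The derivative of $\pi$ at $y_n$ is the tangential projector. Hence, for $h=s$, $\varrho$ or a local lift of $\varphi$,
$$h(\pi z_{n+1})-h(\pi z_n)=-t_n\varepsilon\,dh(f(y_n))+O(e_n^2).$$
The error is an arbitrarily small multiple of $\varepsilon s_n^2$. By (c),
$$s_n-s_{n+1}\asymp\varepsilon s_n^2,\qquad|\varrho_{n+1}-\varrho_n|=O(\varepsilon s_n^2),\qquad\varphi_n-\varphi_{n+1}\asymp\varepsilon s_n.\tag{5.2}$$
This gives the first two parts of (5.1) at $n+1$, for a suitable $K_2$.

The normal component of $y_n-\pi z_n$ at $y_n$ is $O(e_n^2)$. Therefore $|\langle a_n,y_n-\pi z_n\rangle|=O(\varepsilon s_ne_n+e_n^3)$. Lemma 4.1(2) now gives
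$$D_{n+1}^2\le D_n^2-\tfrac c2e_n^2+K_3\varepsilon^2s_n^2,$$
where $K_3$ is independent of $K_1$. Since $y_n\in\mathcal M$, we have $D_n\le e_n$. Choosing $K_1^2=4K_3/c$, we get
$$D_{n+1}^2\le(1-\tfrac c4)K_1^2\varepsilon^2s_n^2\le K_1^2\varepsilon^2s_{n+1}^2 .$$
This closes the induction.

By (5.2), $s_n\to0$ and $\sum s_n=\infty$. So $\varphi_n$ winds around the circle infinitely often, in steps that tend to zero. Since $x_n-\pi z_n\to0$, the sequence $\{x_n\}$ does not converge. ∎

### 5.1 A quadratic operator on a box

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let
$$C=[-1,1]\times[-2,2]^2,\qquad F_0(s,P)=(s^2,\,isP)\quad\text{on }C .$$
Extend $F_0$ to the whole space as $F_0\circ P_C$. The point $p=(-1,0)$ is a Minty solution, because $\langle F_0x,x-p\rangle=s^2(s+1)\ge0$ on $C$.

Let $\mathcal M$ be the part of the interior of $C$ where $P\neq0$, with $\varrho=|P|$ and $\varphi=\arg P$. Then $f=F_0$, $d\varphi(f)=s$, $d\varrho(f)=0$ and $ds(f)=s^2$. By Lemma 5.1, **the iterates can diverge**.

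So finiteness cannot simply be deleted from [1, Theorem 4.1], and piecewise affine operators cannot be replaced by quadratic ones in our results. Near $\Gamma$ we have $\operatorname{dist}(x,VI(C,F))\le|s|\le2\|F_0x\|$. Thus an error bound along the cluster set does not by itself imply convergence.

### 5.2 A linear operator on a semialgebraic set

In $\mathbb R^5=\mathbb R\times\mathbb C^2$, let
$$C=\{(h,P,Q):\max\{|P|,|Q|\}+|P-Q|^4\le h\},$$
$$F_0(h,P,Q)=\big(2h,\ -P+i(P-Q),\ -Q-i(P-Q)\big).$$
The set $C$ is closed and convex, and $F_0$ is linear. On $C$ we have $\langle F_0x,x\rangle=2h^2-|P|^2-|Q|^2\ge0$, so $0\in S_F$.

For $|\varrho-1|,|\psi|<\frac12$, parametrize $\mathcal M$ by
$$P=\varrho e^{i(\varphi+\psi)},\qquad Q=\varrho e^{i(\varphi-\psi)},\qquad h=\varrho+16\varrho^4\sin^4\psi,$$
and put $s=2\sin^2\psi$. Near $\Gamma$, the manifold $\mathcal M$ is the set on which both constraints $|P|+|P-Q|^4\le h$ and $|Q|+|P-Q|^4\le h$ are active.

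On $\Gamma$, the constraint gradients are $(-1,P,0)$ and $(-1,0,P)$. They are independent, and their sum is $-F_0x$. Hence, near $\Gamma$, any vector close to $-F_0x$ in the span of the gradients has two positive coefficients. This proves (a) and (b).

On $\mathcal M$, direct computation gives
$$\langle F_0x,dx\rangle=d(h^2-\varrho^2)+4\varrho^2\sin^2\psi\,d\varphi,$$
$$\|dx\|^2=dh^2+2\,d\varrho^2+2\varrho^2(d\varphi^2+d\psi^2).$$
Here $h^2-\varrho^2=32\varrho^5\sin^4\psi+256\varrho^8\sin^8\psi$, and the mixed metric coefficient of $d\varrho\,d\psi$ is $O(\psi^3)$. Solving for the tangential field, we obtain
$$d\varphi(f)=s,\qquad d\varrho(f)=O(\psi^4),\qquad d\psi(f)=64\varrho^3\psi^3+O(\psi^5).$$
Thus $\|f\|=O(s)$ and $ds(f)=256\varrho^3\psi^4+O(\psi^6)\asymp s^2$, which proves (c). By Lemma 5.1, **the iterates can diverge even though $F$ is linear**.

### 5.3 Slow convergence for piecewise affine data

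We now show that Theorem 4.2 cannot be strengthened to any power rate. The construction uses the growing waiting times of an attracting heteroclinic cycle, as in May and Leonard [19].

**Theorem 5.1.** *For every $\vartheta>0$ there are a problem in $\mathbb R^4$ satisfying (H1) and (H2), and a starting point, such that $\liminf_n n^\vartheta\|x_n-x^*\|>0$.*

*Proof.* **The problem.** Choose $\Lambda\ge14$ with $(\Lambda/7)^\vartheta\ge3$, and put $\kappa=10^{-4}/\Lambda$. For real $s,P,Q$, define
$$g(s,P)=\min\{P,\max\{-\Lambda P,2\Lambda s/\kappa\}\},\qquad f(s,P)=\max\{P,-g(s,P)/2\},$$
$$\Psi(s,P,Q)=\big(f(-s,Q)-f(s,P),\ g(s,P),\ g(-s,Q)\big).$$
The map $\Psi$ is piecewise affine and positively homogeneous. It commutes with the reflection $(s,P,Q)\mapsto(-s,Q,P)$. We have $|g(s,P)|\le\Lambda|P|$, and $P\le f(s,P)\le\Lambda P/2$ for $P>0$. Moreover,
$$\Psi=(\Lambda Q/2-P,\ P,\ -\Lambda Q)\qquad\text{if }P,Q>0\text{ and }s\ge\kappa(P+Q)/2.\tag{5.3}$$

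For $(h,U)\in\mathbb R\times\mathbb R^3$, let
$$C=\{(h,U):\|U\|_\infty\le h\},\qquad F_0(h,U)=(\|\Psi(U)\|_1,-\Psi(U)).$$
On $C$ we have $\langle F_0x,x\rangle=h\|\Psi\|_1-\langle\Psi,U\rangle\ge0$, so $0\in S_F$.

We first run the algorithm without constraints, and check at the end that $y_n\in C$ for all $n$. This implies that the constrained run is identical. Constants may now depend on $\Lambda$.

**Tracking.** Let $U_n=(s_n,P_n,Q_n)$ and $U_n'$ be the $\mathbb R^3$-components of $z_n$ and $y_n$. By Lemma 4.1(1),
$$U_{n+1}=U_n+k_n\Psi(U_n'),\qquad k_n=\varepsilon t_n\in[c\varepsilon,K\varepsilon].$$
We call a sum of consecutive $k_n$ the elapsed time.

Let $\mathcal N$ be one of the seminorms $|P|$, $|Q|$, $\|U\|$. Each satisfies $\mathcal N(Fx)=O(\varepsilon)\mathcal N(x)$. We also have
$$w_n-z_n=(\nu-\theta)\Delta_n,\qquad y_n=w_n-\beta\lambda_nFw_n,\qquad\Delta_{n+1}=m\Delta_n-(1-m)t_nFy_n .$$
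Suppose that $\mathcal N(\Delta_n)\le K_4\varepsilon\mathcal N(z_n)$ and that $K_4\varepsilon$ is small. These identities give
$$\mathcal N(\Delta_{n+1})\le(mK_4+O(1))\,\varepsilon\mathcal N(z_n),\qquad\mathcal N(z_{n+1})\ge(1-O(\varepsilon))\mathcal N(z_n).$$
Since $m<1$, the supposed bound propagates for large $K_4$ and small $\varepsilon$. Hence, for all $n$,
$$\mathcal N(y_n-z_n)+\mathcal N(x_n-z_n)=O(\varepsilon)\mathcal N(z_n).\tag{5.4}$$
In particular, $P_n$ and $Q_n$ stay positive if they start positive. Formula (5.3) applies at $U'_n$ whenever $s_n>\kappa(P_n+Q_n)$.

**One cycle.** Call $U_n$ an *$(A,\ell)$-state* if, possibly after reflection,
$$Q_n=A,\qquad P_n=Ae^{-\ell},\qquad2\kappa A\le s_n\le A/10 .$$
Start from such a state with $\ell\ge\ell_0$, where $\ell_0$ is large.

While $s_n>\kappa(P_n+Q_n)$, formula (5.3) conserves
$$I=s_n+P_n+Q_n/2\in[(\tfrac12+2\kappa)A,\ 0.61A].$$
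At each such step, $\log P_n$ increases by between $k_n/2$ and $2k_n$, and $\log Q_n$ decreases by at least $\Lambda k_n/2$. Since $P_n<I$, this phase ends. At its last point,
$$0<s_n\le\kappa(P_n+Q_n),\qquad I\le(1+\kappa)P_n+(\tfrac12+\kappa)Q_n .$$
The positivity holds because a step changes $s_n$ by only $O(\varepsilon)(P_n+Q_n)$.

As $Q_n\le A$, we get $P_n\ge\kappa A/2$. So the elapsed time is at least $\ell/3$, and $Q_n\le Ae^{-\Lambda\ell/6}\le\kappa A$. The same inequality for $I$ now gives
$$\bar A:=P_n\in[A/2,\ 0.61A],\qquad0<s_n\le2\kappa\bar A .$$

Continue for an additional time between $8\kappa$ and $9\kappa$. During it, $P_n$ and $Q_n$ change by factors in $[0.99,1.01]$. The bounds on $f$ show that $s_n$ decreases at a rate between $0.9\bar A$ and $\Lambda\bar A$. At the end,
$$-9\kappa\Lambda\bar A\le s_n\le-5\kappa\bar A,\qquad Q_n/P_n\le3e^{-\Lambda\ell/6}.$$
We have therefore reached an $(A',\ell')$-state with
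$$A/3\le A'\le2A/3,\qquad\ell'\ge\Lambda\ell/7 .$$

Throughout the cycle, $\|U_n\|_1\ge A/3$ and $\|U_n\|_\infty\le A$. Also
$$\sum k_n\|\Psi(U_n')\|_1\le3A .$$
Indeed, the first phase contributes at most twice the increase of $P_n$ plus $\frac32$ times the decrease of $Q_n$, hence at most $2.72A$. The second phase contributes less than $0.01A$.

**Conclusion of the proof.** Start at $x_0=x_1=(12,\frac1{10},e^{-\ell_0},1)$. Over all cycles, the first coordinate of $z_n$ decreases by at most $3\sum_j(2/3)^j=9$. The tracking identities show that the first coordinate of $y_n-z_n$ is $O(\varepsilon)$. Together with $\|U_n'\|_\infty\le2$, this gives $y_n\in C$ for all $n$.

Let $n_j$ be the index of the $j$-th state, starting from $j=0$. Then $A_j\ge3^{-j}$ and, for small $\varepsilon$, $n_{j+1}-n_j\ge(\Lambda/7)^j$. For $n_{j+1}\le n<n_{j+2}$, it follows that
$$\|U_n\|_1\ge3^{-j-2}\ge n^{-\vartheta}/9 .$$
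Since $U_n\to0$, the $\mathbb R^3$-component of $x^*$ is zero. Estimate (5.4) completes the proof. ∎

## 6. Conclusion

For a piecewise affine operator on a polyhedron, one Minty solution is enough for the double inertial subgradient extragradient method to converge. The convergence is weak in Hilbert space. In finite dimensions the trajectory has finite length, and the rate is linear at isolated limits. Convergence can fail if either the operator or the feasible set is curved, and no power rate holds at general limits.

We have not decided whether the convergence in Theorem 4.1 is always strong. We also do not know whether a single affine operator on a finite-dimensional polyhedron always gives a linear rate under the Minty condition.
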